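\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Cache analysis at fixed associativity:\\ a dichotomy for permutation policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To bound the execution time of a real-time program, one needs to know which of its memory accesses always hit the cache. For a fixed associativity $N$, this can be decided on a control-flow graph $G$ in time $O(|G|^{N+1})$ by enumerating cache states. Monniaux and Touzeau asked whether one can do substantially better, and whether replacement policies differ in this respect.

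We study these questions for all $(N!)^N$ permutation policies, a class that contains LRU, FIFO and PLRU. We attach to each policy an integer $\kappa$, its \emph{defect}, and decide whether an access may miss in time $f(N)\,|G|^{\kappa+1}$. Conversely, this problem is W[1]-hard, with parameter $N$, on every recursively enumerable class of permutation policies of unbounded defect. For $N\ge2$, exactly $N-1$ policies have defect zero, and thus a linear-time analysis: LRU and $N-2$ ``exchange'' policies. Under the $k$-Cycle Hypothesis, every other permutation policy needs essentially quadratic time or more.
\end{abstract}

\section{Introduction}

Tools that bound worst-case execution time try to prove that memory accesses always hit the cache. How well they succeed depends on the replacement policy. Exact and practical analyses are known for LRU (least recently used)~\cite{TMMR19,SHR19}, while FIFO (first-in, first-out) and PLRU (tree-based pseudo-LRU) have resisted.

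Monniaux and Touzeau~\cite{MT19} gave an explanation: exact analysis is NP-complete for LRU, and PSPACE-complete for FIFO, PLRU, NMRU and pseudo-round-robin. Monniaux~\cite{Mon22} showed that procedure calls widen this gap. These results treat a few policies, one at a time, and take the associativity $N$ as part of the input. In a processor, $N$ is a constant, all the problems are polynomial, and what matters is the degree. Whether exhaustive enumeration can be substantially improved, and whether the degree separates the policies, was left open in~\cite[Section~2]{MT19}. Behind this lies a broader question: which policies can be analyzed efficiently, and is LRU the only one?

We consider the \emph{permutation policies} of Abel and Reineke~\cite{AR13}, a model introduced to describe the caches of actual processors, and the decision problems of~\cite{MT19}.

\begin{definition}[Exist-Miss, Exist-Hit]
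The input consists of a policy, a directed multigraph $G$ whose edges carry a memory block or $\epsilon$ (no access), two nodes $S$ and $F$, and a block $y$. The \emph{exist-miss} problem asks whether some path from $S$ to $F$, executed from the empty cache, leaves $y$ out of the cache. The \emph{exist-hit} problem asks whether some such path leaves $y$ in the cache.
\end{definition}

Exist-miss is the complement of the always-hit problem. Its complexity turns out to be governed by one integer, the \emph{defect} $\kappa$ of the policy (Definition~\ref{def:defect}). For permutation policies, we prove that
\begin{itemize}
\item exist-miss is decidable in time $f(N)\,|G|^{\kappa+1}$ (Theorem~\ref{th:upper});
\item on every recursively enumerable class of unbounded defect, exist-miss is W[1]-hard with parameter $N$, so that no algorithm runs in time $f(N)\,|G|^{O(1)}$ with $f$ computable, unless $\mathrm{FPT}=\mathrm{W[1]}$ (Theorem~\ref{th:dichotomy});
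\item under the $k$-Cycle Hypothesis, exist-miss has a linear-time algorithm only if $\kappa=0$ (Theorem~\ref{th:linear});
\item exist-hit is W[1]-hard on every infinite recursively enumerable class (Theorem~\ref{th:hit});
\item under the Strong Exponential Time Hypothesis (SETH), the degree of exist-miss is at least $N$ for FIFO with $N\ge2$, and at least $N-\log_2N-1$ for PLRU with $N\ge8$ (Theorem~\ref{th:seth}).
\end{itemize}
LRU is thus almost alone, but not quite: a second family, which we have not found in the literature, also has a linear-time always-hit analysis. Complexity assumptions are to be expected here, since an unbounded degree implies $\mathrm P\ne\mathrm{PSPACE}$~\cite[Section~2]{MT19}.

As in~\cite{MT19}, we model one cache set and regard every path as feasible. The $\epsilon$-edges arise when a program is sliced down to one cache set~\cite{TMMR19}. The size $|G|$ counts nodes and edges, and time is measured on a random-access machine.

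\section{Permutation policies}

\subsection{Definitions}

A \emph{state} is a sequence of $N$ distinct blocks, at positions $1,\dots,N$. Larger positions are \emph{deeper}, and an absent block has position $\infty$. The empty cache holds $N$ dummy blocks that are never accessed or queried. We write $[a,b]$ for an interval of integers.

\begin{definition}
A \emph{permutation policy} is a tuple $(\pi_1,\dots,\pi_N)$ of permutations of $[1,N]$. A hit at position $i$ moves the block at each position $p$ to $\pi_i(p)$. A miss evicts the block at $N$, moves the others one position deeper, and puts the new block at~$1$.
\end{definition}

For $i\le k\le N$, let $\sigma_i^k$ be the permutation that fixes all positions beyond $k$ and maps
\[
i\mapsto1,\qquad p\mapsto p+1\quad(p<k,\ p\ne i),\qquad k\mapsto i+1\quad(\text{if }i<k).
\]
Put $\lambda_i=\sigma_i^i$. LRU has $\pi_i=\lambda_i$, and FIFO has $\pi_i=\mathrm{id}$.

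\begin{definition}\label{def:defect}
The \emph{defect} $\kappa$ of a policy is the least $c\ge0$ for which there is $k\in[\max(c,1),N]$ such that
\begin{itemize}
\item for $i\le c$, $\pi_i$ preserves the set $[1,c]$ and fixes every position beyond $k$;
\item for $c<i\le k$, $\pi_i=\sigma_i^k$;
\item for $i>k$, $\pi_i=\lambda_i$.
\end{itemize}
\end{definition}

The choice $c=k=N$ is always possible. With $c=0$, both $k=1$ and $k=2$ give LRU, and each $k\in[3,N]$ gives a different policy, which we call an \emph{exchange policy}.

\begin{example}
Take $N=k=4$ and the state $abcd$. After an access to $b$, LRU yields $bacd$ and the exchange policy yields $badc$. In the latter, all blocks advance as on a miss, and $d$, which a miss would have evicted, takes the slot vacated by~$b$.
\end{example}

\begin{example}\label{ex:swap}
Modify LRU so that a hit at position $1$ swaps the last two blocks. For $N\ge4$, this small change raises the defect from $0$ to $N-2$.
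\end{example}

\subsection{Fundamental properties}

Position $i$ is \emph{regular} if $\pi_i$ agrees with $\lambda_i$ on $[1,i]$. A hit there preserves $[1,i]$ and fills these positions exactly as a miss would. Every position beyond $\kappa$ is regular, so FIFO has defect $N$ for $N\ge2$.

An integer $n\in[0,N]$ is a \emph{wall} if $\pi_i(p)>n$ whenever $p>n$ and $p\ne i$. Both $0$ and $N$ are walls. If $n'<n$ are consecutive walls, $[n'+1,n]$ is a \emph{zone}. A zone is \emph{trivial} if it has one position.

\begin{lemma}\label{lem:walls}
\begin{enumerate}
\item[(a)] A block beyond a wall $n$ stays beyond it until it is accessed. If $i\le n$, then $\pi_i$ preserves $[1,n]$.
\item[(b)] A block can be brought to any position of its zone, without leaving the zone, by misses and by hits on other blocks, each of these hits making it shallower.
\item[(c)] Suppose a run repeats a fixed sequence of misses and hits at given positions. A block that enters an interval $I$ from a position outside $I$ leaves $I$ within $|I|+1$ periods.
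\item[(d)] Suppose $k,\dots,N$ are walls and all positions beyond $k$ are regular. Then $\pi_i=\lambda_i$ for $i>k$, and $\pi_i$ fixes all positions beyond $k$ for $i\le k$. Hence $\kappa\le k$, and the first $k$ positions evolve as a $k$-way cache with policy $(\pi_1,\dots,\pi_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is the definition. For $i\le n$, $\pi_i$ maps $[n+1,N]$ into itself.

(b) Misses move the block deeper. If it is at $t$ and $t-1$ lies in the same zone, then $t-1$ is not a wall, so $\pi_i(p)<t$ for some $p\ge t$ and $i\ne p$. The walls of the zone force both $p$ and $\pi_i(p)$ to lie in it. Advance the block to $p$ and hit at $i$.

(c) Count periods from just before the block enters, and let $p_m$ be its position after $m$ periods. One period acts on positions as a partial injection. If $p_1,\dots,p_{|I|+1}$ were all in $I$, two would coincide, giving $p_0=p_m\in I$ for some $m\ge1$.

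(d) By (a), $\pi_i$ preserves $[1,n]$ for each $n\ge\max(i,k)$, so it fixes all positions beyond $\max(i,k)$. The claims follow.
\end{proof}

\section{Policies of small defect}

The exact LRU analysis of~\cite{TMMR19} keeps an antichain of sets of blocks at each node, which may have on the order of $|G|^{N-1}$ elements. We discard more: a state is dropped when \emph{several} stored states together do whatever it can do. This is Monien's idea of a representative family~\cite{Monien85}, implemented with sunflowers.

Fix $c=\kappa$ and $k$ as in Definition~\ref{def:defect}. Call $[1,c]$ the \emph{front} and $[1,k]$ the \emph{core}. An access to a block outside the core updates the core as a miss does.

\begin{lemma}\label{lem:tail}
Let $y$ be at position $p>k$ and not be accessed again. It is evicted if and only if at least $N-p+1$ distinct blocks, other than the $p-1$ blocks now ahead of it, are accessed.
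\end{lemma}

\begin{proof}
Accessing a block ahead of $y$ does not change the set of blocks ahead of $y$. Accessing any other block adds it to this set.
\end{proof}

Fix a state $s$, a word $w$ of accesses, a block $y$ and a set $J\subseteq[c+1,N]$. A \emph{variant} is a state that agrees with $s$ outside $J$. The \emph{blank variant} holds in $J$ new blocks, called \emph{blanks}, that differ from $y$ and do not occur in $w$. Let $C^\circ(t)$ be the contents of the core after $t$ accesses from the blank variant. Define $C(t)$ likewise for an arbitrary variant.

\begin{lemma}\label{lem:coupling}
Let $b$ be a block other than a blank.
\begin{enumerate}
\item[(a)] If $b\in C^\circ(t)$, then $b$ has the same position in $C(t)$.
\item[(b)] If $b\notin C^\circ(t)$, there is a block $\varphi(b,t)$ such that $b\notin C(t)$ for every variant that does not hold $\varphi(b,t)$ in $J$.
\end{enumerate}
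\end{lemma}

\begin{proof}
Both parts are by induction on $t$. Blanks never enter the front.

(a) If the accessed block is in $C^\circ$, both runs apply the same permutation. Otherwise $C^\circ$ is updated as on a miss. So is $C$, unless it holds the block at a position $p\in[c+1,k]$ where $C^\circ$ holds a blank. Then $\sigma_p^k$ is applied. Within the core, its result differs from that of a miss only at $p+1$, where the blank now is.

(b) Put $\varphi(b,0)=b$. If $b\notin C^\circ(t-1)$, put $\varphi(b,t)=\varphi(b,t-1)$; this works because the $t$-th access is not to $b$. Otherwise $b$ was pushed out of position $k$ by an access to some $b'\notin C^\circ(t-1)$. Put $\varphi(b,t)=\varphi(b',t-1)$. Then $b'\notin C(t-1)$, and $b$ is at position $k$ of $C(t-1)$ by (a), so it is pushed out there too.
\end{proof}

\begin{lemma}\label{lem:certificate}
Suppose $y$ is absent after executing $w$ from $s$. There is a set $X$ of at most $N$ blocks such that the same holds from every variant that has no block of $X$ in $J$.
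\end{lemma}

\begin{proof}
Suppose first that $y$ occurs neither in $w$ nor in $C^\circ(0)$. If $y$ is not in the blank variant, take $X=\{y\}$. Otherwise $y$ is at the same position $p>k$ in all variants. Take for $X$ the $N-p+1$ blocks given by Lemma~\ref{lem:tail} for $s$.

In the remaining case, $y$ is in $C^\circ$ just after its last access, or at time $0$ if it has none. In the run from $s$, it later leaves the core at some time $t'$, and $N-k$ distinct blocks outside $C(t')$ are accessed after $t'$. By Lemma~\ref{lem:coupling}(a), $y$ leaves $C^\circ$ for the last time at some $t\le t'$, and these $N-k$ blocks are outside $C^\circ(t')$. Together with $C^\circ(t')$ they make $N$ distinct blocks, each of which is in $C^\circ(t)$ or is accessed after $t$. Hence some $N-k$ distinct blocks outside $C^\circ(t)$ are accessed after $t$.

Let $X$ consist of $\varphi(b,t)$ for these blocks $b$, and of $\varphi(y,t)$. In a variant with no block of $X$ in $J$, $y$ leaves the core at time $t$ and the $N-k$ blocks are outside $C(t)$. So $y$ is evicted, at once if $k=N$ and by Lemma~\ref{lem:tail} otherwise.
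\end{proof}

\begin{theorem}\label{th:upper}
There is a computable $f$ such that exist-miss is decidable in time $f(N)\,|G|^{\kappa+1}$ for every permutation policy of defect $\kappa$.
\end{theorem}

\begin{proof}
Explore the pairs (node, state) from $S$ with a worklist, keeping one table of states for each node and each contents of the front. Discard a new state $s$ if it is in its table already. Also discard it if, for some $J\subseteq[c+1,N]$, the table has $N^2+1$ variants of $s$ that differ pairwise at every position of $J$. Otherwise store $s$ and propagate it along the outgoing edges. Answer yes if a state stored at $F$ lacks $y$.

Stored states are reachable, so a positive answer is correct. Suppose $s$ is discarded by the second rule and $y$ is absent after executing $w$ from $s$. Each block of the set $X$ of Lemma~\ref{lem:certificate} occurs in $J$ in at most $N$ of the $N^2+1$ variants. So $y$ is also absent after executing $w$ from some stored variant. By induction on the length of the remaining path, the algorithm finds a miss if there is one.

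A \emph{sunflower} is a family of sets whose pairwise intersections are all equal. Any family of more than $N!\,r^N$ sets of size $N$ contains a sunflower with $r+1$ members~\cite{ER60}. View a state as a set of pairs (position, block). No table contains a sunflower with $N^2+2$ members, since the last one would have been discarded. So a table has at most $N!\,(N^2+1)^N$ states. Each node has at most $(|G|+N)^\kappa$ tables, and the time bound follows.
\end{proof}

\section{Templates}

Our lower bounds use an idea of~\cite{MT19}: a path guesses the values stored in the cache, and a wrong guess must leave a trace that cannot be erased. There, the gadgets are designed by hand for each policy. We must build them for arbitrary permutations, with little control over what happens after a wrong guess.

\begin{definition}
Fix integers $g\le R$. A \emph{template} is a word over \emph{plain tokens} and \emph{data tokens}. Each occurrence of a data token is labeled by a wildcard or by a variable $u_j$, $j\ge1$. The indices $j$ do not decrease along the word.

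An \emph{instance} gives a value to each variable and to each wildcard occurrence. A data token $b$ with value $v$ stands for the block $(b,v)$, and a plain token stands for itself. The instance \emph{cheats} if $u_j\ne u_{j-g}$ for some $j\in[g+1,R]$. It is \emph{faithful} if each data token has one value throughout. We require that every non-cheating choice of $u_1,\dots,u_R$ extend to a faithful instance.
\end{definition}

The last requirement will be evident for all our templates. The \emph{reference run} executes the template from the empty cache, reading tokens as blocks. Up to renaming, it is the run of every faithful instance. A \emph{cheating run} is the run of a cheating instance.

Templates start with a \emph{prologue} of $N$ distinct tokens and are built from left to right. Appending a \emph{miss} means appending a new plain token. Appending a \emph{hit at $i$} means appending the token that the reference run holds at $i$, with a wildcard if it is a data token. A position is \emph{settled} if the reference run and all cheating runs hold the same plain token there. A hit at a settled position applies the same permutation in all these runs, and $m$ misses settle $[1,m]$.

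\begin{definition}
A plain token is a \emph{hit flag} if it ends strictly deeper in every cheating run than in the reference run. It is a \emph{miss flag} if it ends strictly deeper in the reference run than in every cheating run.
\end{definition}

After a suitable number of further misses, a hit flag is present in the reference run and absent from all cheating runs. For a miss flag it is the reverse. We always append these misses before turning a template into a graph.

\begin{lemma}\label{lem:clique}
Let $R=g^2$. A template of length $\ell$ with a hit flag (respectively, a miss flag) reduces the $g$-clique problem on $\nu$-vertex graphs to exist-hit (respectively, exist-miss) on acyclic graphs of size $O((\ell+R)\nu^3)$.
\end{lemma}

\begin{proof}
Take the vertices as values. A node of $G$ records a place in the template, the value of the current variable and one remembered value. The paths of $G$ spell the instances in which $u_{(a-1)g+a}$ is adjacent to $u_{(a-1)g+b}$ for all $1\le a<b\le g$. A clique gives a faithful such instance. Conversely, a path that witnesses a positive answer does not cheat, so $u_1,\dots,u_g$ form a clique.
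\end{proof}

Until Section~\ref{sec:positive}, we take $g\ge2$, $R=g^2$ and $T=R-g$. For $t\ge1$, let $\bar t\in[1,g]$ be congruent to $t$ modulo $g$. An instance cheats if and only if $u_{g+t}\ne u_{\bar t}$ for some $t\in[1,T]$.

\section{Exist-Hit}

A wrong guess is a miss, and a miss evicts the last block. We would like the same block to be last at every guess, but a hit may send that block anywhere, and bringing it back may destroy the stored values. We therefore do not choose the block in advance. We let many blocks compete, and use a harmonic-sum argument like that of the cup game of Dietz and Sleator~\cite{DS87}.

\begin{lemma}\label{lem:tournament}
There is a computable $K_0=K_0(g)$ such that, for every policy and every $s\in[K_0,N]$, some template has a hit flag at position $s$ of the reference run.
\end{lemma}

\begin{proof}
Choose $W$ with $\sum_{m=3}^W\frac1{m-1}\ge2gT$, and put $K_0=gW$. Let $n$ be the first wall with $n\ge s$. The last $gW$ tokens of the prologue are the \emph{candidates}. Split them into $g$ consecutive groups of $W$, with colors $1,\dots,g$. Each candidate has a score, initially $0$.

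A \emph{step} appends misses until position $n$ holds a candidate, the \emph{guard}. It then picks a color and accesses a candidate of least score among those of that color other than the guard. The accessed token ceases to be a candidate. By Lemma~\ref{lem:walls}(a), all candidates stay in $[1,n]$.

A \emph{batch} consists of $g$ steps, one per color. In the first step, the score of the guard is raised by one, to $t$ say, and the color picked is $\bar t$. We stop after this step if $t=T$.

Suppose we have not stopped when two candidates of each color remain. Let $S_m$ be the total score when $m$ candidates of each color remain. In the next batch, the candidate removed from a color carries at most a fraction $1/(m-1)$ of that color's score. So for $m\ge3$,
\[
S_{m-1}\ge(S_m+1)\,\frac{m-2}{m-1},
\qquad\text{that is,}\qquad
\frac{S_{m-1}}{m-2}\ge\frac{S_m}{m-1}+\frac1{m-1}.
\]
Thus $S_2\ge2gT$, which is impossible for $2g$ scores below $T$. Hence some candidate $x$ reaches score $T$.

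Let $b_t$ be the token accessed in the step that raised the score of $x$ to $t$. Make $b_1,\dots,b_T$ the data tokens, and label the two occurrences of $b_t$ by $u_{\bar t}$ and $u_{g+t}$. A cheating run follows the reference run up to the first $t$ with $u_{g+t}\ne u_{\bar t}$. It then misses while $x$ is at $n$, so $x$ passes the wall for good. In the reference run, $x$ is still in the zone that contains $s$. Bring it to $s$ by Lemma~\ref{lem:walls}(b).
\end{proof}

\begin{theorem}\label{th:hit}
On every infinite recursively enumerable class of permutation policies, exist-hit is W[1]-hard with parameter $N$, even for acyclic graphs.
\end{theorem}

\begin{proof}
The clique problem is W[1]-hard with parameter $g$~\cite{DF95}. Given $g$, enumerate the class until a policy with $N\ge K_0(g)$ appears, and apply Lemmas~\ref{lem:tournament} and~\ref{lem:clique}.
\end{proof}

\section{Exist-Miss}

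For exist-miss, a wrong guess must \emph{save} a block. We show that a large defect always makes this possible. Put $K=(g+2)K_0$.

\subsection{A deep irregular position}

For an irregular position $i$, let $e(i)\le i$ be the least $e$ with $\pi_i^{-1}(e)\ne\lambda_i^{-1}(e)$.

\begin{lemma}\label{lem:irregular}
Let $i$ be irregular and $e=e(i)$. Suppose $[1,e-1]$ is settled. Suppose a plain token $x$ is at $i$ in the reference run, and is absent or at a regular position beyond $i$ in every cheating run. Then accessing $x$ yields a miss flag.
\end{lemma}

\begin{proof}
Let $y$ be the token at $e-1$, or $x$ itself if $e=1$. After the access, all runs agree on $[1,e-1]$. The cheating runs hold $y$ at $e$. The reference run does not, so it holds $y$ deeper.
\end{proof}

\begin{proposition}\label{prop:irregular}
If some position at least $K$ is irregular, there is a template with a miss flag.
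\end{proposition}

\begin{proof}
Let $i$ be the deepest irregular position, $e=e(i)$ and $s=i-e$. If $s\ge K_0$, take a hit flag at $s$ (Lemma~\ref{lem:tournament}), append $e$ misses and apply Lemma~\ref{lem:irregular}.

Suppose $s<K_0$, so that $e>(g+1)(s+1)$. After the prologue, append periods numbered $1,2,\dots$, each made of a hit at $i$ followed by $s$ misses. Extend this schedule into the past, and trace backwards the token hit in some period. Its positions at the starts of periods cannot repeat before returning to $i$, so we meet an earlier access to it. By periodicity, this access lies a fixed number $L$ of periods earlier. An accessed token goes to position $1$, then advances by one per access up to $e-1$. Thus $L(s+1)\ge e$, and $L>g$.

The data tokens are those hit in a period congruent to one of $1,\dots,g$ modulo $L$. For $0\le\ell<g$ and $1\le a\le g$, label their occurrences in period $\ell L+a$ by $u_{\ell g+a}$. Their other occurrences get wildcards.

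In a cheating instance, consider the first occurrence whose value differs from that of the previous occurrence of the same token. It is a miss, where the reference run hits at $i$. We claim that, ignoring values, the following holds at the end of this period and of every later one:
\begin{quote}
The two runs agree on $[1,i-1]$. The token that began the period at $e-1$ is at $i$ in the cheating run, and deeper in the reference run.
\end{quote}
For the period of the first error, this is the argument of Lemma~\ref{lem:irregular}, followed by $s$ misses. If the claim holds after some period, the next token accessed is not in $[1,i]$ in the cheating run. That access is a miss or a hit at a regular position beyond $i$, and the same argument applies.

Stop after a period later than $gL$, chosen so that the token in the claim was last accessed in a period divisible by $L$. This token is plain, so it is a miss flag.
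\end{proof}

\subsection{The last zone}

In this subsection, the last zone $Z=[q,N]$ is assumed nontrivial.

\begin{lemma}\label{lem:adjacent}
Let all positions of $Z$ be regular. Suppose $[1,a-1]$ is settled, and a plain token $y$ is at $a$ in the reference run and at $a+1\le N$ in every cheating run. Then the template extends to one with a miss flag.
\end{lemma}

\begin{proof}
Appending misses, we may assume $a=N-1$. As $N-1$ is not a wall, $\pi_i(N)<N$ for some $i<N$. As $N-1$ is regular, $i\le N-2$. Put $m=\max(i,q-1)\le N-2$. Then $\pi_i$ preserves $[1,m]$, so $[1,m]$ stays settled under misses and hits at $i$.

Let $q'$ be the least position to which these two operations can bring a block from $N$. Then $m<q'<N$. Every position of $[q',N]$ can be reached, so $\pi_i$ preserves this interval. Append a sequence that brings $y$ to $q'$ in the cheating runs. In the reference run, $y$ is either evicted or at another position of $[q',N]$.
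\end{proof}

\begin{lemma}\label{lem:exchange}
Let $p$ be the deepest position with $\pi_p\ne\sigma_p^N$, and let $p$ and all positions of $Z$ be regular. Suppose all positions except $p$ are settled, and the reference run holds at $p$ a plain token absent from all cheating runs. Then the template extends to one with a miss flag.
\end{lemma}

\begin{proof}
Access that token. For $p<t<N$, the token at $t$ moves to $\pi_p(t)$ in the reference run and to $t+1$ in the cheating runs. If $\pi_p(t)>t+1$ for some such $t$, we are done.

Otherwise let $r=\pi_p^{-1}(p+1)>p$. By induction, $\pi_p(t)=t+1$ for $p<t<r$. Since $\pi_p\ne\sigma_p^N$, we have $r<N$. The token $y$ that was at $r$ is now at $p+1$ in the reference run and at $r+1$ in the cheating runs, and the rest of $[1,r]$ is settled.

Append $N-r-1$ misses. Now $y$ is at $N$ in the cheating runs and at some $a\in[p+1,N-1]$ in the reference run, and all other positions are settled. If $a=N-1$, apply Lemma~\ref{lem:adjacent}. Otherwise hit at $a+1$. The permutation $\sigma_{a+1}^N$ sends $a$ to $a+1$ and $N$ to $a+2$, and Lemma~\ref{lem:adjacent} applies again.
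\end{proof}

\begin{lemma}\label{lem:settle}
Let all positions at least $K$ be regular. Let $p$ lie in a nontrivial zone that ends at $n\ge2K$. There is a template in which a plain token $x$ is at $p$ in the reference run and beyond $n$ in all cheating runs, and all other positions of $[1,n]$ are settled.
\end{lemma}

\begin{proof}
Take a hit flag $x$ at $K$ and append $n-K$ misses. Now $x$ is at $n$ in the reference run and beyond $n$ in the cheating runs, and $[1,K]$ is settled.

A hit at $n-1$ rotates $[1,n-1]$ in the reference run and leaves $x$ in place. Suppose all runs agree on $[1,m]$, ignoring values, where $K\le m\le n-2$. In a cheating run, this access is then a miss or a hit at a regular position beyond $m$. So the runs afterwards agree on $[1,m+1]$. Repeating it, we reach agreement on $[1,n-1]$.

We now expel the data tokens from $[1,n]$ in the reference run, one by one. Since $n-1$ is not a wall and positions beyond $n$ are regular, $\pi_i(n)<n$ for some $i<n$. To expel $b$, append at least $n-1$ hits at $n-1$, stopping when $b$ is at $\pi_i^{-1}(n)$. In every run, $[1,n-1]$ now holds the last $n-1$ blocks accessed.

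Next, hit at $i$. If the token there is a data token, label this occurrence and its previous one by a new variable, of index above $R$ and above all earlier indices. All runs therefore apply $\pi_i$. Append $n-\pi_i(n)$ misses. In the reference run $b$ is expelled and $x$ is back at $n$, and the runs again agree on $[1,n-1]$.

When no data token remains, $[1,n-1]$ is settled. Bring $x$ to $p$ by Lemma~\ref{lem:walls}(b). The hits used lie in $[1,n]$, since a regular hit beyond $n$ cannot make $x$ shallower. They are therefore at settled positions, and only the position of $x$ is unsettled in $[1,n]$.
\end{proof}

\begin{corollary}\label{cor:zone}
Let all positions at least $K$ be regular, and $N\ge2K$. There is a template with a miss flag, unless
\begin{equation}\label{eq:rest}
\pi_p=\sigma_p^N\text{ for all }p\in Z,\quad\text{and every }n\in[2K,q-1]\text{ is a wall.}
\end{equation}
\end{corollary}

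\begin{proof}
If $Z$ has an irregular position, use Lemmas~\ref{lem:settle} and~\ref{lem:irregular}. If it has none, but $\pi_p\ne\sigma_p^N$ for some $p\in Z$, use Lemmas~\ref{lem:settle} and~\ref{lem:exchange}.

The only other way for \eqref{eq:rest} to fail is that a nontrivial zone ends at some $n\in[2K,q-1]$. Place $x$ at $n-1$ by Lemma~\ref{lem:settle}, and access it. The token at $n$ stays there in the reference run, and moves to $n+1$ in the cheating runs. As $[1,n-1]$ is settled, Lemma~\ref{lem:adjacent} applies.
\end{proof}

\subsection{A long LRU segment}

Condition~\eqref{eq:rest} includes Example~\ref{ex:swap}. Here different wrong guesses displace a block by different amounts, and it must be saved in all cases at once.

\begin{proposition}\label{prop:segment}
There is a computable $Q(g)$ with the following property. If the last zone $Z=[q,N]$ is nontrivial, all positions at least $K$ are regular, \eqref{eq:rest} holds and $q>Q(g)$, then there is a template with a miss flag.
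\end{proposition}

\begin{proof}
Call $[1,q-1]$ the \emph{top}. A hit at $t\in[2K+1,q-1]$ acts on the top as $\lambda_t$, and a hit at $t\le2K$ fixes $[2K+1,q-1]$ pointwise. An access to a block outside the top puts it at $1$ and moves every other block of $[1,N-1]$ one position deeper.

Put $z=2K+2^{T+1}$ and $M=2^T-1$. Let $D=1$ if $|Z|>z$, and $D=z^M+1$ otherwise. Put $\Delta=MD$.

\emph{The tests.} For $t\in[1,T]$, take a bundle of $2^{t-1}D$ data tokens. The prologue consists of plain tokens, then the bundles, then $2K$ more plain tokens. In it, bundle $t$ is labeled $u_{\bar t}$, and the bundles are sorted by $\bar t$. Next, for $t=1,\dots,T$, access bundle $t$ again with label $u_{g+t}$. No data token is accessed afterwards.

The number $d\in\{0,D,\dots,\Delta\}$ of these accesses that miss determines which bundles miss. It thus determines the run up to renaming; call it \emph{run $d$}. Run $0$ is the reference run, and the others are the cheating runs.

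List the tokens that precede the bundles in the prologue as $o_1,o_2,\dots$, most recent first. Call them \emph{old}, and delete a token from the list when it is accessed. With $h=2K+\Delta$, we have:
\begin{equation}\label{eq:depth}
\text{in run $d$, $o_j$ is at $h+j+d$ if this is less than $q$, and outside the top otherwise.}
\end{equation}
A miss or an access to an old token preserves~\eqref{eq:depth}, with $h$ increased by one. Each construction below appends a number of accesses bounded by a computable function of $g$. We take $Q(g)$ so large that $h+\Delta<q-1$ throughout. Then, in run $d$, all positions beyond $h+d$ hold old tokens.

\emph{Case 1: $|Z|>z$.} Let $y=o_1$ and append $N-z+1>q$ misses. Now $[1,q]$ is settled, and $y$ is at $N-\Delta+d$ in run $d$. Append $\Delta$ hits at $q$, each of which applies $\sigma_q^N$ in all runs. Then $y$ is at $N$ in run $0$, and at $q+d<N$ in each run $d>0$. So $y$ is a miss flag.

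\medskip
From now on $|Z|\le z$. Let $n\ge q$ be least such that $\pi_t$ preserves $[1,n]$ for all $t<q$. Since $q$ is not a wall, some hit brings another block from beyond $q$ to $q$. No $\sigma_t^N$ with $t\ge q$ does this, so $n>q$. By minimality of $n$, some $i<q$ has $\pi_i(n)<n$. Take the least such $i$, and put
\[
B=2^M\bigl(\Delta+(z+1)D\bigr),\qquad K_1=2K+2\Delta+B.
\]
In both remaining cases, $y=o_j$ will be the old token with $\delta=h+j$ initially equal to $q-1-\Delta$. It is never accessed again. It is in the top of run $d$ exactly while $\delta+d<q$. A miss raises $\delta$ by one. An access to an old token leaves $\delta$ unchanged if that token precedes $y$ in the list, and raises it by one otherwise.

\emph{Case 2: $i>K_1$.} We save $y$ in each run separately. For $m\in[1,M]$, define a procedure $P_m$, with $P_{M+1}$ doing nothing:
\begin{quote}
Execute $P_{m+1}$. Then, if run $mD$ holds $y$ at $n$, access the token that this run holds at $i$, and execute $P_{m+1}$ again.
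\end{quote}
We shall append at most $B$ accesses, so $h+\Delta<i$ and the accessed token is old. By~\eqref{eq:depth}, in a run $d<mD$ this access is a hit at $i-mD+d<i$, which fixes $n$.

Suppose $y$ is in $[1,n]$ in all cheating runs. We claim that $P_m$ preserves this, and ends with $y$ off position $n$ in all runs $d\ge mD$. Argue by downward induction. The central access moves $y$ off $n$ in run $mD$, and the second call does not bring it back. In runs $d>mD$, the first call has put $y$ in $[1,n-1]$, and one access cannot take it from there beyond $n$.

A \emph{round} is $P_1$ followed by a miss. It has at most $2^M$ accesses and keeps $y$ in $[1,n]$ in all cheating runs. It raises $\delta$ by exactly one, since the accessed old tokens precede $y$ in the list. So after $\Delta-D+1$ rounds, $y$ is in $[q,n]$ in all cheating runs. In run $0$ it enters $[q,n]$ only in round $\Delta+1$.

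Once $y$ is in $[q,n]$ in all cheating runs, its $M$ positions there determine the operations that the next round performs in run $0$. They also determine its next $M$ positions. There are at most $z^M=D-1$ such vectors. Hence the operations of run $0$ are periodic from round $\Delta+1$ on, with a period of fewer than $D$ rounds. By Lemma~\ref{lem:walls}(c), $y$ leaves $[q,n]$ in run $0$ within $\Delta+(z+1)D$ rounds in all. It is then beyond $n$, so it is a miss flag.

\emph{Case 3: $i\le K_1$.} Now a hit at $i$ acts on all runs together, so we must align them. Append $K_1$ misses before choosing $y$. Then repeat the following period: a hit at $i$, followed by $n-\pi_i(n)<z$ misses. The positions $[1,K_1]$ remain settled, even if a miss is replaced by an access to an old token. The hits at $i$ do not affect~\eqref{eq:depth}.

A block that starts a period at $n$ returns to $n$ at its end. Call its current position the \emph{marker}. The marker lies in $[q,n-1]$ whenever a miss is due. We put $y$ on the marker in runs $d=\Delta,\Delta-D,\dots,D$, in this order.

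Suppose $y$ is on the marker in the runs above $d$, and in the top in the others. Follow the schedule until $y$ enters $Z$ in run $d$. By Lemma~\ref{lem:walls}(c), after fewer than $z^2$ further misses, $y$ is at $N$ in run $d$ and a miss is due. Let $r$ be the marker. Replace this miss by an access to the old token that run $d$ holds at $r$.

In run $d$, $\sigma_r^N$ sends $y$ to $r+1$. In the runs above $d$, the accessed token is outside the top by~\eqref{eq:depth}, so $y$ moves from $r$ to $r+1$ as well. Since $y$ entered $Z$ in run $d$, $\delta$ has grown by at most $z^2<D$. So $y$ is still in the top in the runs below $d$, and we can go on.

Finally, follow the schedule until $y$ is evicted in run $0$, which happens by Lemma~\ref{lem:walls}(c). In all other runs $y$ stays on the marker, so it is a miss flag.
\end{proof}

\subsection{The dichotomy}

\begin{corollary}\label{cor:flag}
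Every permutation policy with $\kappa>\max(2K,Q(g))$ has a template with a miss flag, computable from the policy and $g$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:irregular}, we may assume that all positions at least $K$ are regular. Since $\kappa>2K$, Lemma~\ref{lem:walls}(d) shows that there is a nontrivial zone, and that the deepest one, $[q,k]$, has $k>2K$. By the same lemma, the first $k$ positions form a $k$-way cache. A miss flag for that cache is one for the whole cache, so we may work with $N=k$.

By Corollary~\ref{cor:zone}, we may assume~\eqref{eq:rest}. Then $c=q-1$ and $k$ satisfy Definition~\ref{def:defect} for the original policy. So $q>\kappa>Q(g)$, and Proposition~\ref{prop:segment} applies. All the constructions are effective.
\end{proof}

\begin{theorem}\label{th:dichotomy}
Let $\mathcal P$ be a recursively enumerable class of permutation policies. If the defect is bounded on $\mathcal P$, then exist-miss on $\mathcal P$ is fixed-parameter tractable with parameter $N$. Otherwise it is W[1]-hard, even for acyclic graphs.
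\end{theorem}

\begin{proof}
The first part is Theorem~\ref{th:upper}. For the second, given $g$, enumerate $\mathcal P$ until Corollary~\ref{cor:flag} applies, and use Lemma~\ref{lem:clique}.
\end{proof}

\subsection{Extension to all positive defects}\label{sec:positive}

The threshold in Corollary~\ref{cor:flag} is huge. A single guess, however, can be checked as soon as the defect is positive.

\begin{lemma}\label{lem:one}
Let $\kappa>0$, $g=1$ and $R=2$. There is a template with a miss flag and one data token, labeled $u_1$ in the prologue and $u_2$ afterwards.
\end{lemma}

\begin{proof}
The prologue can leave the data token $b$ at any position $p$. The block $(b,u_2)$ is then at $p$ if $u_1=u_2$, and absent otherwise. All other positions are settled. We may thus treat $(b,u_2)$ as a plain token, provided it does not become the flag.

Suppose some position is irregular, and let $p$ be the deepest one. If $e(p)>1$, apply Lemma~\ref{lem:irregular}. If $e(p)=1$, access $b$. The reference run now holds at position $1$ a plain token that is deeper in the cheating runs. Append $p-1$ misses and apply Lemma~\ref{lem:irregular} to that token.

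Suppose all positions are regular. The policy is not LRU, so by Lemma~\ref{lem:walls}(d) some zone is nontrivial, and we may take the deepest one to end at $N$. Since $\kappa>0$, some $\pi_p$ differs from $\sigma_p^N$. Apply Lemma~\ref{lem:exchange}, whose flag comes from a position beyond $p$.
\end{proof}

The $k$-Cycle Hypothesis~\cite{AHRVW19} asserts that for every $\varepsilon>0$ there is an $\ell$ such that directed $\ell$-cycles in $m$-edge graphs cannot be detected in time $O(m^{2-\varepsilon})$.

\begin{theorem}\label{th:linear}
Fix a permutation policy. If it is LRU or an exchange policy, exist-miss is decidable in time $O(|G|)$. Otherwise, under the $k$-Cycle Hypothesis, it is not decidable in time $O(|G|^{2-\varepsilon})$ for any $\varepsilon>0$, even for acyclic graphs (with $\epsilon$-edges).
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{th:upper}. For fixed $\ell$, color coding~\cite{AYZ95} reduces $\ell$-cycle detection to $O(\log m)$ instances of the following problem. A graph of size $O(m)$ has layers $V_0,\dots,V_\ell$, where $V_\ell$ is a copy of $V_0$. Does some vertex of $V_0$ reach its own copy?

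Label the edges of this graph by $\epsilon$. Join $S$ to each $v\in V_0$ by a path that spells the prologue of Lemma~\ref{lem:one} with $u_1=v$. Join each $v\in V_\ell$ to $F$ by a path that spells the rest of the template with $u_2=v$. The result has size $O(m)$, and the flag is absent exactly on the paths with $u_1=u_2$.
\end{proof}

\section{FIFO and PLRU}

For these two policies, the delay line and the random-access memory of~\cite{MT19} give much better bounds once they store values from a large domain.

In PLRU, the lines are the leaves of a complete binary tree with an arrow at each inner node. A miss replaces the line that the arrows lead to, and each access turns the arrows on its path away from the accessed line. This is a permutation policy~\cite{AR13}, with blocks ordered by the number of consecutive misses they would survive. The last block accessed is at position $1$. Consecutive misses alternate between the two halves of the tree, so the odd positions form the half of that block.

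\begin{theorem}\label{th:seth}
Let $g=N$ for FIFO with $N\ge2$, and $g=N-\log_2N-1$ for PLRU with $N\ge8$. Under SETH, exist-miss is not decidable in time $O(|G|^{g-\varepsilon})$ for any $\varepsilon>0$, even for acyclic graphs.
\end{theorem}

\begin{proof}
We first give, for any $R\ge g$, a template of length $O(R)$ with a miss flag.

For FIFO, step $j\le N$ accesses $b_j$, and step $j\in[N+1,R+N+1]$ accesses $b_{j-N}$ and then $b_j$. The data tokens are $b_1,\dots,b_R$. They are labeled $u_j$ in step $j\le R$, and by wildcards later. The reference run finds each $b_{j-N}$ at position $N$. If one of these accesses misses, the token of the next one is evicted too early, so all later ones miss. Thus $b_{R+1}$ ends at position $2$ in the cheating runs, and is evicted in the reference run.

For PLRU, choose a token $x$ of the prologue, and one token in each of the $\log_2N$ subtrees that branch off the path to $x$. The other tokens $b_1,\dots,b_g$, in prologue order, are data tokens labeled $u_1,\dots,u_g$. For $j=g+1,\dots,R$, access the chosen tokens of the subtrees from the bottom up, which points the arrows at $x$. Then access $b_{\bar\jmath}$ with label $u_j$. The first wrong guess evicts $x$. Finally access the token $y$ of the sibling leaf of $x$, and then $x$. In the cheating runs, $y$ ends at position $2$. In the reference run, it ends at an odd position other than $1$.

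Now take $g$ sets of $\nu$ vectors in $\{0,1\}^d$. We ask for one vector from each set such that, in every coordinate, some chosen vector is zero. Under SETH, this cannot be decided in time $\nu^{g-\varepsilon}d^{O(1)}$~\cite{Wil05}. Put $R=gd$ and let $u_j$ range over set number $\bar\jmath$. For each $\ell\le d$, the graph checks that one of $u_{(\ell-1)g+1},\dots,u_{\ell g}$ is zero in coordinate $\ell$. It remembers only one bit between variables, and no value during wildcards, so it has size $O(\nu d)$. We conclude as in Lemma~\ref{lem:clique}.
\end{proof}

\begin{remark}
All our theorems also hold if the path may start from any cache state. For the lower bounds, prepend $N(N+1)$ new blocks. At most $N$ of them hit, so $N$ consecutive ones miss and flush the cache. For the upper bound, prepend $N$ layers of parallel edges, each offering $y$, every block of $G$ and $N$ new blocks.
\end{remark}

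\section{Conclusion and future work}

For permutation policies, and under the stated hypotheses, both questions of~\cite{MT19} on fixed associativity now have answers. Enumeration can be replaced by a linear-time always-hit analysis for LRU and the exchange policies, and for no other policy. For FIFO, its degree is optimal to within one. A recursively enumerable class admits a fixed-parameter always-hit analysis exactly when its defect is bounded, whereas no infinite one admits such an analysis for exist-hit.

Our bounds leave room for improvement. We do not know whether the optimal degree always grows linearly with the defect. The factor $f(N)$ in Theorem~\ref{th:upper} is large, and we make no claim about practical running times, or about the hit rates of exchange policies.

Two classifications remain open. One is that of exist-miss for policies outside the permutation model, such as NMRU. The other is the boundary between NP and PSPACE among permutation policies when $N$ is part of the input, which need not coincide with the boundary found here.

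\end{document}
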